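\documentclass[conference, letterpaper, onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{plain}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\was}{\mathsf{w}}
\allowdisplaybreaks

\begin{document}

\title{Multilevel Source Polarization without Entropy Assumptions over Locally Compact Abelian Groups and Compact Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Polarization theorems are usually derived from the conservation of entropy.
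This paper studies the polar transform on infinite groups with no assumption on entropy, densities, or moments.
On a locally compact abelian Polish group, we show that any $N=2^n$ independent sources, identically distributed or not, polarize in the following sense.
For all but an $O(1/\sqrt{\log N})$ fraction of the indices, the conditional distribution either is close in Wasserstein distance to the Haar measure on a coset of a compact subgroup, or is widely spread out.
This order is optimal on the real line.
We then prove that all i.i.d.\ sources on such a group have an asymptotic distribution of polarization levels if and only if the group is totally disconnected.
On a compact Polish group, abelian or not, every i.i.d.\ source polarizes along a set of depths $n$ of density one.
A non-abelian example shows that the exceptional depths cannot be removed.
\end{abstract}

\section{Introduction}

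The polar transform of Ar{\i}kan \cite{arikan_2009,arikan_2010} converts independent copies of a binary source into variables most of which, given their predecessors, are nearly constant or nearly uniform.
The same happens over groups of prime order \cite{sta_2009}.
Over a general finite group there are intermediate outcomes, in which the conditional distribution is nearly uniform on a coset of a subgroup \cite{park_barg,sahebi_pradhan,nasser_telatar}.
This is \emph{multilevel polarization}.
The subgroups are its \emph{levels}, and their limiting proportions form its \emph{asymptotic distribution}.

\subsection{From Finite to Infinite Alphabets}

Sakai--Iwata--Fujisaki \cite{sif_2019} formulated the problem on a Polish group, for independent sources that need not be identically distributed.
They treated erasure distributions, whose conditional laws are uniform on cosets of finite normal subgroups from the start, and they computed the asymptotic distribution when the group is locally cyclic.
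They left general distributions open.
Their problem contains two questions.
Does an arbitrary source polarize, and to which levels?
If it does, do the proportions of the levels converge?

\subsection{Entropy Assumptions in Earlier Work}

Over the reals, Haghighatshoar--Abbe--Telatar \cite{hat_2012} showed that the entropy of a finitely supported integer source is absorbed by a vanishing fraction of the indices.
Haghighatshoar--Abbe \cite{ha_2013} and Yuan et al.\ \cite{yuan_2023} proved polarization of the information dimension and of the error probability, respectively, for mixtures of discrete and absolutely continuous laws under regularity conditions.
Ar{\i}kan \cite{arikan_2021} discussed the difficulties of entropy polarization on continuous alphabets.
The closest result to ours is due to Sriramu--Gavalakis--Kontoyiannis--Wagner \cite{sgkw_2026}.
For i.i.d.\ sources of finite differential entropy on a compact connected abelian group, they proved that all but an $O((\log N)^{-1/12})$ fraction of the conditional entropies are nearly maximal.

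These arguments follow an entropy or a dimension along the recursion, which is not possible for a general source.
A law on $\Z$ may have infinite entropy, a singular law on the circle has differential entropy $-\infty$, and the information dimension need not exist.

\subsection{Related Problems: Convolution Products and Antichains}

The first output of the polar transform is the product of all its inputs.
Kawada--It\^{o} \cite{kawada_ito} and Csisz\'{a}r \cite{csiszar_1966} studied such products.
Haar measures of compact subgroups and escape of mass to infinity both appear in their work, and we shall meet the same two behaviors at most of the other outputs.

Several of our tools have antecedents over finite alphabets.
Mori--Tanaka \cite{mori_tanaka} observed that replacing a minus sign by a plus sign improves a binary synthetic channel, and Mondelli--Hassani--Urbanke \cite{mhu} applied antichains of a finer order to code construction.
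Sperner's theorem enters Alsan--Telatar's proof of binary non-stationary polarization \cite{alsan_telatar}; see also \cite{yao_ma}, and see \cite{mahdavifar} for faster polarization by a modified transform.
Second moments, Fourier coefficients of conditional laws, and weak topologies were used in \cite{dumer}, \cite{fourier_mac}, and \cite{nasser_weak}, respectively.
Our counting argument is Lubell's \cite{lubell}.

\subsection{Contributions of This Study}

We answer both questions for locally compact abelian Polish groups, and the first one for i.i.d.\ sources on compact Polish groups.
Side information is arbitrary, and no regularity of the distributions is assumed.

In Section~\ref{sect:abelian}, Theorem~\ref{th:lym} gives an inequality of Lubell--Yamamoto--Meshalkin (LYM) type for conditional Fourier coefficients on an abelian group.
It takes the place of entropy conservation.
Theorem~\ref{th:abelian} deduces that, for any $2^n$ independent sources, all but an $O(n^{-1/2})$ fraction of the indices are polarized to a compact subgroup or dissipated.
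The bound is uniform over all sources.

In Section~\ref{sect:asymptotic}, Theorem~\ref{th:asymptotic} shows that on a totally disconnected abelian group every i.i.d.\ source converges almost surely to a random level, with no dissipation.
On every other locally compact abelian Polish group, the circle for example, it gives an i.i.d.\ source whose proportions oscillate forever.

In Section~\ref{sect:compact}, Theorem~\ref{th:compact} shows that every i.i.d.\ source on a compact group polarizes at the rate $O(n^{-1/2})$ after averaging over the depth.
Theorem~\ref{th:relapse} shows that the averaging is necessary: on a certain non-abelian group, a fixed fraction of the indices is unpolarized at infinitely many depths.

We measure closeness by the Wasserstein distance, which is the total variation distance on a countable group with the discrete metric.
On continuous groups it is weaker than closeness of entropies, so our results do not contain the entropy estimate of \cite{sgkw_2026}.

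\section{Problem Formulation and Basic Lemmas}

\subsection{Conditional Distributions and Their Fourier Coefficients}

Throughout, $G$ is a locally compact Polish group that is abelian or compact.
We fix a compatible metric $d\le 1$ that is invariant under left and right translations, and we write $\was$ for the associated $1$-Wasserstein distance.
Abelian groups are written additively.
The Haar probability measure of a compact subgroup $H$ is $m_H$.

A \emph{source} is a pair $W=(U,\F)$ of a $G$-valued random variable (r.v.) and a $\sigma$-algebra of side information.
Let $\pi_W$ be a regular conditional distribution of $U$ given $\F$, and put
\[
\Pi_W=\delta_{U^{-1}}*\pi_W,\qquad \kappa_W=\E\,\Pi_W .
\]
Thus $\Pi_W$ is the conditional distribution seen from the true value, and $\kappa_W$ is the law of $U^{-1}U'$ for a conditionally independent copy $U'$ of $U$.

\begin{definition}
\label{def:polarized}
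For a compact subgroup $H$, let
\[
\Delta(W,H)=\E\,\was(\pi_W,\delta_U*m_H)=\E\,\was(\Pi_W,m_H).
\]
A source $W$ is \emph{$\varepsilon$-polarized} if $\Delta(W,H)<\varepsilon$ for some non-random compact subgroup $H$.
For a compact set $C\subset G$, it is \emph{$(\varepsilon,C)$-dissipated} if $\kappa_W(C)<\varepsilon$.
\end{definition}

Let $\rho$ be a continuous unitary representation of dimension $r<\infty$, and write $\hat\nu(\rho)=\int\rho\,\mathrm{d}\nu$.
The trace is normalized by $\tr I=1$, and $\|A\|^2=\E\tr(A^*A)$ for a random matrix $A$.
Define
\begin{equation}
M=\E[\rho(U)\mid\F],\quad T=\E[M^*M],\quad S=\E[MM^*],\quad f_W(\rho)=\tr T=\tr S .
\label{def:f}
\end{equation}
Then $0\le T,S\le I$.
The number $1-f_W(\rho)=\|\rho(U)-M\|^2$ is a minimum mean square error, so $f_W(\rho)$ does not decrease when $\F$ is enlarged.

\begin{lemma}
\label{lem:fourier}
We have $\hat\kappa_W(\rho)=T$ and $\|\hat\Pi_W(\rho)-T\|^2=\tr(T-T^2)$.
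For a character $\chi$ and $b\in\{0,1\}$, we have $\hat\kappa_W(\chi)=f_W(\chi)$ and $\E|\hat\Pi_W(\chi)-b|^2=|f_W(\chi)-b|$.
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:fourier}]
The matrix $\hat\Pi_W(\rho)=\rho(U)^*M$ has mean $T$, as one sees by conditioning on $\F$, and its squared norm is $\tr T$.
Expanding the squares gives the identities.
\end{IEEEproof}

\subsection{One-Step Polar Transform}

Two independent sources $W_1=(U_1,\F_1)$ and $W_2=(U_2,\F_2)$ produce
\[
W_1\ominus W_2=(U_1U_2,\ \F_1\vee\F_2),\qquad
W_1\oplus W_2=(U_2,\ \F_1\vee\F_2\vee\sigma(U_1U_2)).
\]
When both are copies of $W$, we call the results $W^-$ and $W^+$.

\begin{lemma}
\label{lem:onestep}
Let $x=1-f_W(\rho)$, $x^{\pm}=1-f_{W^\pm}(\rho)$, and $g=\tr(T(I-S))=\tr(S(I-T))\ge0$.
Then
\begin{equation}
x^-=x+g,\qquad x^+\le x-g/2,\qquad x-rx^2\le g\le x .
\label{eq:onestep}
\end{equation}
If $r=1$, then $g=x(1-x)$.
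In general, if $\gamma>0$ and
\begin{equation}
\|A\rho(U)-\rho(U)A\|\ge\gamma\,\|A-(\tr A)I\|\quad\text{for all constant matrices }A,
\label{eq:gap}
\end{equation}
then $g\ge c\,x(1-x)$, where $c=1/(1+(6/\gamma+2)^2)$.
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:onestep}]
Put $f=1-x$ and $R=\rho(U)-M$, so that $\E[R^*R]=I-T$ and $\E[RR^*]=I-S$.
The number $x-g=\tr((I-T)(I-S))$ lies in $[0,rx^2]$, because the operator norm of $I-T$ is at most $rx$.

For $W^-$ the conditional mean is $M_1M_2$, so $x^-=1-\tr(TS)=x+g$.
For $W^+$, estimate $\rho(U_2)$ by $(M_2+M_1^*\rho(U_1U_2))/2$.
The error is $(R_2+R_1^*\rho(U_1)\rho(U_2))/2$.
Both summands in the numerator have squared norm $x$.
By independence their inner product is
\[
\tr\big(\E[R_1^*\rho(U_1)]\,\E[\rho(U_2)R_2^*]\big)=\tr((I-T)(I-S))=x-g .
\]
Hence $x^+\le(2x+2(x-g))/4=x-g/2$.

If $r=1$, then $T=S=f$ and $g=fx$.
In general,
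\[
M-T\rho(U)=(I-T)M-TR,\qquad M-\rho(U)S=M(I-S)-RS .
\]
Each of the four terms on the right has squared norm at most $g$.
For instance, $\|TR\|^2=\tr(T^2(I-S))\le g$.
Also $\|T-S\|^2\le 2f-2\tr(TS)=2g$.
It follows that $\|T\rho(U)-\rho(U)T\|\le6\sqrt g$.
By \eqref{eq:gap}, both $\|T-fI\|$ and $\|S-fI\|$ are at most $(6/\gamma+2)\sqrt g$.
The identity $fx=g+\tr((T-fI)(S-fI))$ completes the proof.
\end{IEEEproof}

\subsection{Recursive Construction of Polar Transforms}

Let $\boldsymbol W$ be a list of $N=2^n$ independent sources $(X_i,\sigma(Y_i))$, with first half $\boldsymbol W'$ and second half $\boldsymbol W''$.
A list of length one is its own transform.
For $s\in\{-,+\}^{n-1}$, define
\[
\boldsymbol W^{s-}=(\boldsymbol W')^{s}\ominus(\boldsymbol W'')^{s},\qquad
\boldsymbol W^{s+}=(\boldsymbol W')^{s}\oplus(\boldsymbol W'')^{s}.
\]
Write $\boldsymbol W^s=(U_s,\F_s)$.
This is the transform considered in \cite{sif_2019}.
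By induction, $\F_s$ is generated by all the $Y_i$ and by the \emph{past} $\{U_{s'}:s'<s\}$, where the order is lexicographic with $-<+$.
Moreover, $\boldsymbol W^{st}$ is the $t$-transform of the list of $s$-transforms of consecutive blocks.
We abbreviate $\pi_{\boldsymbol W^s}$, $\kappa_{\boldsymbol W^s}$, $f_{\boldsymbol W^s}$ to $\pi_s$, $\kappa_s$, $f_s$, and we let $k(s)$ be the number of minus signs in $s$.

In the i.i.d.\ case, let $B_1,B_2,\dots$ be independent uniform signs and put $W_n=\boldsymbol W^{B_1\cdots B_n}$.
The quantities $\kappa_n=\kappa_{W_n}$, $f_n=f_{W_n}$ and $\Delta(W_n,H)$ are then functions of the signs alone.

\begin{example}
\label{ex:gauss}
Let $G=\R$, and let each $X_i$ be Gaussian given $Y_i$, with constant variance $v$.
A minus step doubles the conditional variance and a plus step halves it.
So $\pi_s$ is Gaussian with variance $2^{2k(s)-n}v$, and $f_s(\chi)=\exp(-2^{2k(s)-n}v)$ for $\chi(t)=e^{\mathrm it}$.
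\end{example}

\section{Polar Transforms over Locally Compact Abelian Groups}
\label{sect:abelian}

In this section $G$ is abelian, and the sources are independent but otherwise arbitrary.

\subsection{An LYM Inequality for Fourier Coefficients}

\begin{theorem}
\label{th:lym}
For every character $\chi$ and all words $s,t$ of total length $n-1$,
\begin{equation}
f_{s-t}(\chi)\le f_{s+t}(\chi)^2 ,
\label{eq:edge}
\end{equation}
where $s{\pm}t$ denotes concatenation with a sign in between.
Consequently,
\begin{equation}
\sum_{s\in\{-,+\}^n}\binom{n}{k(s)}^{-1}f_s(\chi)\big(1-f_s(\chi)\big)\le1 .
\label{eq:lym}
\end{equation}
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{th:lym}]
After replacing consecutive blocks by their $s$-transforms, we may assume that $s$ is empty.
Write the list as $(a_1,\mathcal A_1),(b_1,\mathcal B_1),(a_2,\mathcal A_2),(b_2,\mathcal B_2),\dots$.
Let $(\alpha,\mathcal A)$ and $(\beta,\mathcal B)$ be the $t$-transforms of the $a$-list and of the $b$-list.
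They are independent; call their parameters $f_a$ and $f_b$.
Since $G$ is abelian, each output is additive in the inputs:
\begin{equation}
U_{t'}(a+b)=U_{t'}(a)+U_{t'}(b)\quad\text{for every }t'.
\label{eq:additive}
\end{equation}

\subsubsection{Minus transform}
By \eqref{eq:additive}, $U_{-t}=\alpha+\beta$ and $\F_{-t}\subset\mathcal A\vee\mathcal B$.
Enlarging $\F_{-t}$ to $\mathcal A\vee\mathcal B$ and using independence gives $f_{-t}\le f_af_b$.

\subsubsection{Plus transform}
We have $U_{+t}=\beta$, and $\F_{+t}$ is generated by $\mathcal B$, all the $\mathcal A_j$, and all the sums $a_j+b_j$.
So $f_{+t}\ge f_b$.
By \eqref{eq:additive}, $\F_{+t}$ also contains $\mathcal A$ and $\sigma(\alpha+\beta)$.
Since $\chi(\beta)=\chi(\alpha+\beta)\overline{\chi(\alpha)}$, we get $f_{+t}=\E|\E[\chi(\alpha)\mid\F_{+t}]|^2\ge f_a$.
This proves \eqref{eq:edge}.

\subsubsection{Counting}
Start from the all-minus word $s^0$ and change its signs one at a time in a uniformly random order, obtaining $s^1,\dots,s^n$.
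By \eqref{eq:edge},
\[
\sum_{j=0}^n\big(f_{s^j}-f_{s^j}^2\big)\le f_{s^0}+\sum_{j=1}^n\big(f_{s^j}-f_{s^{j-1}}\big)\le1 .
\]
A given word $s$ is visited with probability $\binom{n}{k(s)}^{-1}$, so taking expectations gives \eqref{eq:lym}.
\end{IEEEproof}

\subsection{Multilevel Polarization for Non-Stationary Sources}

\begin{theorem}
\label{th:abelian}
Let $G$ be a locally compact abelian Polish group.
For every $\varepsilon>0$ and compact $C\subset G$ there is $c=c(G,d,\varepsilon,C)$ such that, for all $n\ge1$ and all lists $\boldsymbol W$ of $2^n$ independent sources,
\[
\frac1{2^n}\Big|\big\{s\in\{-,+\}^n:\ \boldsymbol W^s\text{ is neither $\varepsilon$-polarized nor $(\varepsilon,C)$-dissipated}\big\}\Big|\le\frac{c}{\sqrt n}.
\]
\end{theorem}

If $G$ is compact, the choice $C=G$ with $\varepsilon\le1$ excludes dissipation.

To pass from single characters to subgroups, let $\Gamma$ be the dual group, and fix a probability measure $\omega$ on $\Gamma$ equivalent to its Haar measure.

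\begin{lemma}
\label{lem:smooth}
Let $W_j$ be sources and $H_j$ compact subgroups.
Suppose that $f_{W_j}-\hat m_{H_j}\to0$ in $\omega$-measure, and that $\liminf_j m_{H_j}(C')>0$ for some compact set $C'$.
Then $\Delta(W_j,H_j)\to0$.
\end{lemma}

\begin{lemma}
\label{lem:stability}
For every $\varepsilon>0$ and compact $C$ there is $\eta>0$ such that each source with $\int f_W(1-f_W)\,\mathrm d\omega<\eta$ is $\varepsilon$-polarized or $(\varepsilon,C)$-dissipated.
\end{lemma}

\begin{IEEEproof}[Proofs of Lemmas~\ref{lem:smooth} and~\ref{lem:stability}]
See Appendix~\ref{app:stability}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:abelian}]
Every binomial coefficient in \eqref{eq:lym} is at most $2^n/\sqrt n$.
Hence the average over $s$ of $\int f_s(1-f_s)\,\mathrm d\omega$ is at most $1/\sqrt n$.
Markov's inequality and Lemma~\ref{lem:stability} give the claim with $c=1/\eta$.
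\end{IEEEproof}

\begin{remark}
Take $v=1$ in Example~\ref{ex:gauss}, $C=[-1,1]$, and $\varepsilon$ small.
The only compact subgroup of $\R$ is $\{0\}$, so all $\binom{n}{\lfloor n/2\rfloor}$ indices with $k(s)=\lfloor n/2\rfloor$ are exceptional.
Thus the order $n^{-1/2}$ cannot be improved in general.
In the same example, asymptotically half of the indices are dissipated.
\end{remark}

\section{Asymptotic Distribution of Multilevel Polarization}
\label{sect:asymptotic}

Theorem~\ref{th:abelian} does not compare the levels found at different depths.
We now do so for i.i.d.\ sources.

\begin{definition}
An i.i.d.\ source \emph{has an asymptotic distribution} if there is a random compact subgroup $H$ such that $\kappa_n$ converges in law to $m_H$, where probability measures on $G$ carry the weak topology.
\end{definition}

In that case $\E f_n(\chi)$ converges to $\Prob\{H\subset\ker\chi\}$ for every character $\chi$.

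\begin{theorem}
\label{th:asymptotic}
Let $G$ be a locally compact abelian Polish group.
\begin{itemize}
\item[(a)] If $G$ is totally disconnected, then for every i.i.d.\ source there is a random compact subgroup $H_\infty$ such that, almost surely (a.s.), $\kappa_n\to m_{H_\infty}$ weakly and $\Delta(W_n,H_\infty)\to0$.
\item[(b)] Otherwise there are a character $\chi$ and a compactly supported i.i.d.\ source without side information such that
\[
\liminf_{n\to\infty}\E f_n(\chi)\le\tfrac12,\qquad\limsup_{n\to\infty}\E f_n(\chi)=1 .
\]
\end{itemize}
\end{theorem}

\begin{corollary}
All i.i.d.\ sources on a locally compact abelian Polish group have an asymptotic distribution if and only if the group is totally disconnected.
\end{corollary}

\begin{IEEEproof}[Proof of Theorem~\ref{th:asymptotic}]
Part (b) is proved in Appendix~\ref{app:oscillation}.
For (a), recall that the compact open subgroups form a neighborhood base at $0$ \cite[Theorem~7.7]{hewitt_ross}.
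There are countably many of them, since each is a finite union of sets from a countable base.
For such a subgroup $L$, let $p_W(L)$ be the least probability of error in guessing $U+L$ from $\F$.
As $\kappa_W(L)$ is the expected sum of the squared conditional probabilities of the cosets,
\[
(1-p_W(L))^2\le\kappa_W(L)\le1-p_W(L).
\]
Put $p_n=p_{W_n}$.
Call $L$ \emph{absorbing}, for a given sequence of signs, if $p_n(L)\to0$, or equivalently if $\kappa_n(L)\to1$.

\subsubsection{Small errors tend to zero}
Fix $L$ and let $p=p_W(L)$.
Clearly $p_{W^-}\le2p$ and $p_{W^+}\le p$.
After two plus steps, each of the four inputs equals $\pm U_{++}$ plus a known element.
This gives four guesses whose errors are independent, and a majority vote yields $p_{W^{++}}\le6p^2$.
Hence there is an absolute constant $p_*>0$ such that $p_n\le p_*$ implies
\[
\E\big[p_{n+2}^{1/8}\mid B_1,\dots,B_n\big]\le\Big(\tfrac34\,4^{1/8}+\tfrac14(6p_n)^{1/8}\Big)p_n^{1/8}\le0.9\,p_n^{1/8}.
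\]
The process $0.9^{-i}p_{n+2i}^{1/8}$, stopped when $p_{n+2i}$ first exceeds $p_*$, is thus a nonnegative supermartingale.
The maximal inequality and the convergence theorem give
\begin{equation}
\Prob\{L\text{ is absorbing}\mid B_1,\dots,B_n\}\ge1-(p_n(L)/p_*)^{1/8}.
\label{eq:absorb}
\end{equation}
By L\'evy's zero-one law, a.s.\ every $L$ with $\limsup_n\kappa_n(L)=1$ is absorbing.

\subsubsection{There is no dissipation}
Fix a compact open subgroup $K$ and $\beta>0$.
We claim that there is $\delta>0$ with
\begin{equation}
\Prob\{\kappa_n(K)<\delta\}\le4\beta\quad\text{for all }n.
\label{eq:nodiss}
\end{equation}
Discarding the $Y_i$ and reducing all variables modulo $K$ can only decrease $\kappa_s(K)$.
So we may assume that $G$ is countable, $K=\{0\}$, and there is no side information.

Choose a finite set $F$ with $\Prob\{X_1\notin F\}\le\beta$.
Let $Q_i=X_i$ if $X_i\in F$, and otherwise let $Q_i$ be an erasure symbol.
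Declare the output of $\ominus$ erased if either input is erased, and the output of $\oplus$ erased if both are.
These rules preserve the total number of erasures.
By induction, $U_s$ is determined by $Q=(Q_i)$ and $\F_s$ whenever $s$ is not erased.

Let $\imath_s$ be the logarithm of the ratio of the conditional probability of the realized value $U_s$ given $(Q,\F_s)$ to that given $\F_s$.
The chain rule for mutual information gives $\sum_s\E\imath_s=H(Q)\le2^n\log(|F|+1)$.
Since $\E e^{-\imath_s}\le1$, the negative part of $\imath_s$ has mean at most $1$.
When $s$ is not erased, $\imath_s=-\log\pi_s(U_s)$.
Therefore
\[
\frac1{2^n}\sum_s\Prob\{\pi_s(U_s)<e^{-R}\}\le\beta+\frac{\log(|F|+1)+1}{R}\le2\beta
\]
for a large constant $R$.
So $\kappa_s(\{0\})=\E\pi_s(U_s)\ge e^{-R}/2$ outside a fraction $4\beta$ of the indices, which proves \eqref{eq:nodiss}.

\subsubsection{An absorbing subgroup exists}
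Let $\varepsilon\le\delta$.
By \eqref{eq:nodiss} and Theorem~\ref{th:abelian} with $C=K$, for large $n$ the source $W_n$ is $\varepsilon$-polarized with probability at least $1-5\beta$.
If $\Delta(W_n,H)<\varepsilon$, then $L=H+K$ is compact and open.
Its indicator function is $1/r_0$-Lipschitz, where $r_0>0$ is the radius of a ball about $0$ contained in $K$.
Hence $p_n(L)\le\varepsilon/r_0$.
Apply \eqref{eq:absorb}, and let $\varepsilon\to0$ and then $\beta\to0$.
It follows that an absorbing subgroup exists a.s.

\subsubsection{Identification of the limit}
Absorbing subgroups are closed under finite intersections.
Let $H_\infty$ be the intersection of all of them.
The sequence $(\kappa_n)$ is tight, and its limit points are carried by $H_\infty$.

Choose a countable set $\Gamma_*\subset\Gamma$ that contains an extension of every character of every compact open subgroup.
It then contains an extension of every character of $H_\infty$.
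Let $\chi\in\Gamma_*$.
By Lemma~\ref{lem:onestep}, a plus step raises $f=f_n(\chi)$ by at least $f(1-f)/2$.
So for each $\delta'>0$, a run of plus signs of bounded length leads from $f\ge\delta'$ to $f\ge1-\delta'$.
By L\'evy's zero-one law, $\limsup_nf_n(\chi)\in\{0,1\}$ a.s.

Suppose that this upper limit is $1$, and let $L$ be absorbing.
Since $L$ is profinite, $\chi(L)$ is finite.
Thus $L'=L\cap\ker\chi$ is compact and open, and $\operatorname{Re}\chi$ is bounded away from $1$ on $L\setminus L'$.
This forces $\limsup_n\kappa_n(L')=1$.
So $L'$ is absorbing and $\chi$ is trivial on $H_\infty$.

Consequently $f_n(\chi)\to0$ for every $\chi\in\Gamma_*$ that is nontrivial on $H_\infty$.
The only limit point of $(\kappa_n)$ is therefore $m_{H_\infty}$.
Hence $f_n\to\hat m_{H_\infty}$ pointwise, and Lemma~\ref{lem:smooth} gives $\Delta(W_n,H_\infty)\to0$.
\end{IEEEproof}

\section{Polar Transforms over Compact Groups}
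\label{sect:compact}

Without commutativity, \eqref{eq:additive} fails and we need a different argument.
By \eqref{eq:onestep}, a small error $x$ is at most doubled by a minus step and is roughly halved, at least, by a plus step.
So $\log x$ behaves no worse than a symmetric random walk, which spends little time in a bounded region.
We make this precise with a potential function.

For an i.i.d.\ source, let $u_n(\varepsilon)$ be the fraction of words $s\in\{-,+\}^n$ for which $\boldsymbol W^s$ is not $\varepsilon$-polarized.

\begin{theorem}
\label{th:compact}
Let $G$ be a compact Polish group.
For every i.i.d.\ source and every $\varepsilon>0$ there is a constant $c_0$ such that
\[
\frac1L\sum_{n=0}^{L-1}u_n(\varepsilon)\le\frac{c_0}{\sqrt L}\quad\text{for all }L\ge1 .
\]
In particular, there is a set of depths $n$ of density one along which $u_n(\varepsilon)\to0$ for every $\varepsilon>0$.
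\end{theorem}

\begin{theorem}
\label{th:relapse}
There are a compact Polish group, an i.i.d.\ source on it without side information, and $\varepsilon>0$ such that $\limsup_nu_n(\varepsilon)\ge1/32$.
\end{theorem}

The proof of Theorem~\ref{th:compact} uses two lemmas.

\begin{lemma}
\label{lem:compact_stability}
Let $G$ be compact.
For every $\varepsilon>0$ there are a finite-dimensional unitary representation $\rho$ and $\eta>0$ such that each source with $\tr(T-T^2)<\eta$ is $\varepsilon$-polarized.
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:compact_stability}]
Suppose not.
By taking direct sums of more and more irreducible representations, we obtain sources $W_j$, none of them $\varepsilon$-polarized, with $T_j-T_j^2\to0$ for every irreducible $\rho$.
Along a subsequence, $\kappa_{W_j}\to\kappa$ weakly.
By Lemma~\ref{lem:fourier}, $\kappa*\kappa=\kappa$.
Every idempotent probability measure on a compact group is the Haar measure of a closed subgroup \cite{kawada_ito,wendel}, so $\kappa=m_H$.
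By Lemma~\ref{lem:fourier} again, $\hat\Pi_{W_j}(\rho)\to\hat m_H(\rho)$ in probability for each irreducible $\rho$.
The Peter--Weyl theorem now gives $\was(\Pi_{W_j},m_H)\to0$ in probability, and hence in mean.
This is a contradiction.
\end{IEEEproof}

\begin{lemma}
\label{lem:gap}
Let $\mu$ be a probability measure on a compact group, and let $\rho$ be a finite-dimensional unitary representation.
There are $k_0\ge0$, $\gamma>0$, and an orthogonal decomposition of the representation space with the following property.
For every $k\ge k_0$ and $U\sim\mu^{*2^k}$, the matrix $\rho(U)$ is a.s.\ block diagonal, and each block satisfies \eqref{eq:gap}.
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:gap}]
The map $\Phi(A)=\int\rho(z)^*A\rho(z)\,\mu(\mathrm dz)$ is a contraction of the Hilbert space of matrices.
For $U\sim\mu^{*m}$,
\begin{equation}
\|A\rho(U)-\rho(U)A\|^2=2\|A\|^2-2\operatorname{Re}\tr(A^*\Phi^m(A)).
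\label{eq:dirichlet}
\end{equation}
So the fixed space of $\Phi^{2^k}$ is the $*$-algebra of matrices that commute a.s.\ with $\rho(U)$, $U\sim\mu^{*2^k}$.
These algebras increase with $k$, so they equal one algebra $\mathcal C$ for all $k\ge k_0$.
Decompose the identity into minimal projections of $\mathcal C$.
Let $\Psi$ be the restriction of $\Phi^{2^{k_0}}$ to the matrices on one block.
By minimality, each $\Psi^{2^k}$ fixes only the scalars.

Suppose that $\Psi(A)=\lambda A$ with $|\lambda|=1$ and $A\ne0$.
Strict convexity of the norm gives $\rho(U)^*A\rho(U)=\lambda A$ a.s.\ for $U\sim\mu^{*2^{k_0}}$.
Then $A^*A$ is fixed by $\Psi$, hence scalar, so $A$ is invertible.
Each $A^i$ is therefore an eigenvector with eigenvalue $\lambda^i$, and $\lambda$ must be a root of unity.

A contraction in finite dimension is the orthogonal sum of a unitary map and a map whose powers tend to zero.
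We have just shown that the unitary part of $\Psi$ has finite order.
It follows that the closure of $\{\Psi^{2^k}:k\ge0\}$ is a compact set of contractions, none of which fixes a non-scalar matrix.
By compactness, the right side of \eqref{eq:dirichlet} is bounded below by a positive constant over all $m=2^k$ with $k\ge k_0$ and all traceless $A$ of norm one on the block.
This is \eqref{eq:gap}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:compact}]
Take $\rho$ and $\eta$ from Lemma~\ref{lem:compact_stability}, and apply Lemma~\ref{lem:gap} to the law $\mu$ of $X_1$.
The law of $U_s$ is $\mu^{*2^{k(s)}}$.
Let $\nu$ be the time of the $k_0$-th minus sign, so that $\E\nu=2k_0$.
From time $\nu$ on, the variables lie in the closed subgroup that preserves the blocks, and Lemma~\ref{lem:onestep} applies to each block.
On a block, $\tr(T-T^2)\le x(1-x)$.
So if $n\ge\nu$ and $W_n$ is not $\varepsilon$-polarized, then $x(1-x)\ge\eta$ on some block.
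It suffices to show, for a fixed block, that this occurs $O(\sqrt L)$ times in expectation during $[\nu,\nu+L)$.

Let $r$ be the dimension of the block, let $c$ be as in Lemma~\ref{lem:onestep}, and put $a=64r/c$ and $\lambda=L^{-1/2}$.
Define the increasing function
\[
h(x)=\int_0^xt^{\lambda-1}(1-t)^a\,\mathrm dt\in[0,1/\lambda].
\]
We claim that
\begin{equation}
h(x^-)+h(x^+)-2h(x)\le2\lambda-\tfrac c4\,x^2(1-x)^{a+1}.
\label{eq:drift}
\end{equation}
If $x\in\{0,1\}$, then $g=0$ and this is clear.
Otherwise put $b=g/x\le1$ and $y=x/(1-x)$, and let
\[
I_1=\int_0^b\frac{e^{-ayv}}{1+v}\,\mathrm dv,\qquad I_2=-\log(1-b/2).
\]
By \eqref{eq:onestep} and the substitutions $t=x(1\pm v)$,
\[
h(x^-)-h(x)\le2^{\lambda}x^\lambda(1-x)^aI_1,\qquad
h(x)-h(x^+)\ge2^{-\lambda}x^\lambda(1-x)^aI_2 .
\]
Since $I_1,I_2\le1$, we have $2^\lambda I_1-2^{-\lambda}I_2\le I_1-I_2+2\lambda$.
Also $x\le x^\lambda\le1$.
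So \eqref{eq:drift} will follow from $I_2-I_1\ge c\,x(1-x)/4$.

If $x\le1/(16r)$, then $b\ge1-rx$ gives $I_2\ge\log2-rx$.
The bound $1-e^{-t}\ge\min\{t,1\}/2$ gives
\[
I_1\le\log2-\frac12\int_0^1(1-e^{-axv})\,\mathrm dv\le\log2-\frac{\min\{ax,1\}}8\le\log2-2rx .
\]
If $x>1/(16r)$, then $I_2\ge b/2\ge c(1-x)/2$, while $I_1\le1/(ay)\le c(1-x)/4$.
This proves \eqref{eq:drift} in both cases.

Summing \eqref{eq:drift} over the $L$ steps that follow $\nu$, we obtain
\[
\E\sum_{n=\nu}^{\nu+L-1}x_n^2(1-x_n)^{a+1}\le\frac4c\Big(\frac2\lambda+2\lambda L\Big)=\frac{16\sqrt L}{c}.
\]
Each time with $x_n(1-x_n)\ge\eta$ contributes at least $\eta^{a+1}$, which proves the first assertion.
For the second, the bounded nonnegative sequence $\sum_{i\ge1}2^{-i}u_n(1/i)$ has Ces\`aro limit zero, so it tends to zero along a set of density one.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:relapse}]
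See Appendix~\ref{app:relapse}.
\end{IEEEproof}

\section{Concluding Remarks}

On locally compact abelian Polish groups, multilevel polarization needs no assumption on the distributions, once dissipation is admitted as a possible outcome.
Whether the proportions of the levels converge for all i.i.d.\ sources is decided by the topology of the group.
On compact non-abelian groups, i.i.d.\ sources polarize at almost all depths, but not always at all depths.

\subsection{Simple Instances of Theorems~\ref{th:abelian} and~\ref{th:asymptotic}}

\subsubsection{Countable abelian groups}
Every i.i.d.\ source, even one of infinite entropy, converges a.s.\ in mean total variation to the uniform distribution on a coset of a random finite subgroup.
This covers all locally cyclic groups, including the Pr\"ufer groups of \cite{sif_2019}.
On $\Z$ and $\mathbb Q$ the limit is always deterministic.

\subsubsection{The $p$-adic numbers}
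Every i.i.d.\ source on $\mathbb Q_p$ has an asymptotic distribution on the levels $\{0\}$ and $p^j\Z_p$, $j\in\Z$.
In contrast to $\R$, there is no dissipation.

\subsubsection{The circle}
Arbitrary independent sources, singular ones included, polarize to the finite cyclic subgroups and the whole circle.
In Theorem~\ref{th:asymptotic}(b) we may take $\chi$ injective.
The proportion of nearly deterministic indices then has upper limit $1$ and lower limit at most $1/2$.

\subsection{Future Works}

Theorem~\ref{th:asymptotic} gives no formula for the law of $H_\infty$, whereas \cite{sif_2019} has one for erasure distributions on locally cyclic groups.
The group in Theorem~\ref{th:relapse} is infinite-dimensional, and we do not know whether exceptional depths occur on compact Lie groups.
Groups that are neither compact nor abelian, and groups that are not locally compact, are not treated here.

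\appendices

\section{Proofs of Lemmas~\ref{lem:smooth} and~\ref{lem:stability}}
\label{app:stability}

We write $|\cdot|$ for the Haar measures of $G$ and $\Gamma$, normalized so that Plancherel's theorem holds.
The group $\Gamma$ is written additively.

\subsection{Proof of Lemma~\ref{lem:smooth}}

Let $V$ be a compact neighborhood of $0$ contained in the ball of radius $\zeta$, and let $u=\one_V/|V|$.
Put $D_j=(\Pi_{W_j}-m_{H_j})*u$.
By Plancherel's theorem and Lemma~\ref{lem:fourier},
\[
\E\|D_j\|_{L^2}^2=\int_\Gamma|f_{W_j}-\hat m_{H_j}|\,|\hat u|^2\to0 .
\]
If $z\in H_j+V$, then $m_{H_j}(z-V+C')\ge m_{H_j}(C')$.
Integrating over $z$ gives $|H_j+V|\,m_{H_j}(C')\le|C'-V|$, so $|H_j+V|$ is eventually bounded.
The function $D_j$ has integral zero, and its negative part is supported in $H_j+V$.
Hence $\|D_j\|_{L^1}\le2|H_j+V|^{1/2}\|D_j\|_{L^2}$.
Finally, $\was(\Pi_{W_j},m_{H_j})\le2\zeta+\|D_j\|_{L^1}$, and $\zeta$ is arbitrary.
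\hfill\IEEEQED

\subsection{Proof of Lemma~\ref{lem:stability}}

Let $W_j$ be sources, with parameters $f_j$ and $\kappa_j$, such that $\int f_j(1-f_j)\,\mathrm d\omega\to0$ and $\kappa_j(C)\ge\varepsilon$.
It suffices to find compact subgroups $H_j$ with $\Delta(W_j,H_j)\to0$ along a subsequence.

\subsubsection{A gap}
Put $q_j=\sqrt{1-f_j}$.
Since $2q_j(\chi)^2=\int|1-\chi|^2\,\mathrm d\kappa_j$, the function $q_j$ is continuous, even, and subadditive, and $q_j(0)=0$.
Choose $\eta_j\to0$ so slowly that $O_j=\{\eta_j<q_j<1-\eta_j\}$ satisfies $\omega(O_j)\to0$.
Then $|O_j\cap E|\to0$ for every compact $E\subset\Gamma$.
With $A_j=\{q_j\le\eta_j\}$, we have $f_j-\one_{A_j}\to0$ in $\omega$-measure.

Choose a continuous even function $w\ge0$ of compact support with $\varphi=w*w\ge\one_C$.
Then
\begin{equation}
\varepsilon\le\int_G\varphi\,\mathrm d\kappa_j=\int_\Gamma f_j|\hat w|^2 .
\label{eq:mass}
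\end{equation}
As $|\hat w|^2$ is bounded and integrable, there are a compact set $E_0$ and $\delta>0$ with $|A_j\cap E_0|\ge\delta$ for large $j$.

Let $E$ be compact and $j$ large, and let $\chi\in E$ satisfy $q_j(\chi)\le1/2$.
The set $\chi+(A_j\cap E_0)\subset E+E_0$ has measure at least $\delta$, so it is not contained in $O_j$.
On it, $q_j\le1/2+\eta_j<1-\eta_j$.
It therefore meets $A_j$, and subadditivity gives $q_j(\chi)\le2\eta_j$.
Thus $q_j$ takes no value in $(2\eta_j,1/2]$ on $E$.
The open symmetric sets $\Lambda_j=\{q_j<1/2\}$ consequently have the following property:
\begin{itemize}
\item[$(*)$] for each compact $E$ and each integer $m$, if $j$ is large, then every sum of at most $m$ elements of $\Lambda_j\cap E$ lies in $\Lambda_j$.
\end{itemize}
Also $f_j-\one_{\Lambda_j}\to0$ in $\omega$-measure.

\subsubsection{Construction of subgroups}
Let $\Gamma_0$ be a compactly generated open subgroup of $\Gamma$.
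By the structure theorem \cite[Theorem~9.8]{hewitt_ross}, $\Gamma_0=\R^a\times\Z^b\times K$ with $K$ compact.
By the gap and connectedness, each ball of $\R^a$ about $0$ lies in $\Lambda_j$ for large $j$.
By $(*)$, $K_j=\Lambda_j\cap K$ is an open subgroup of $K$ for large $j$.

Pass to a subsequence along which, for each $z\in\Z^b$, the statement ``$\Lambda_j$ meets $\{0\}\times\{z\}\times K$'' is eventually true or eventually false.
By $(*)$, the $z$ of the first kind form a subgroup.
Choose a basis $z_1,\dots,z_l$ of it and elements $\chi_{i,j}\in\Lambda_j\cap(\{0\}\times\{z_i\}\times K)$.
Define the open subgroup
\[
\Lambda_j'=\R^a+K_j+\sum_{i=1}^l\Z\chi_{i,j}.
\]

For each compact $E\subset\Gamma_0$, we have $\Lambda_j'\cap E=\Lambda_j\cap E$ for large $j$.
Indeed, an element of $\Lambda_j'\cap E$ is a sum of boundedly many elements of $\Lambda_j$ taken from a fixed compact set, so it lies in $\Lambda_j$ by $(*)$.
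Conversely, let $\chi=(v,z,y)\in\Lambda_j\cap E$.
Then $\chi-v\in\Lambda_j$ by $(*)$.
Only finitely many $z$ occur in $E$, so for large $j$ we have $z=\sum_in_iz_i$ with bounded integers $n_i$.
By $(*)$ again, $\chi-v-\sum_in_i\chi_{i,j}\in K_j$.

\subsubsection{Conclusion}
The group $\Gamma$ is an increasing union of a sequence of such subgroups $\Gamma_0$.
Along a subsequence we thus obtain open subgroups $\Lambda_j'$ with $\omega(\Lambda_j'\triangle\Lambda_j)\to0$.
The annihilator $H_j$ of $\Lambda_j'$ is compact, and $\hat m_{H_j}=\one_{\Lambda_j'}$.
So $f_j-\hat m_{H_j}\to0$ in $\omega$-measure.
By \eqref{eq:mass}, $\liminf_j\int\varphi\,\mathrm dm_{H_j}\ge\varepsilon$.
Lemma~\ref{lem:smooth} applies with $C'=\operatorname{supp}\varphi$.
\hfill\IEEEQED

\section{Proof of Theorem~\ref{th:asymptotic}(b)}
\label{app:oscillation}

The one-parameter subgroups generate a dense subgroup of the identity component of $G$ \cite[Theorem~25.20]{hewitt_ross}.
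After rescaling, there are thus a continuous homomorphism $\psi:\R\to G$ and a character $\chi$ with $\chi(\psi(t))=e^{\mathrm it}$.
We superpose small discretized Gaussians, separated as in the classical construction of independent Cantor sets \cite[Chapter~5]{rudin}.

\begin{lemma}
\label{lem:layer}
Let $0<b<1$.
For all large $n$, and then for all small $\alpha>0$, there is an integer-valued r.v.\ $K$ with $|\alpha K|\le b$ whose i.i.d.\ source on $\Z$ satisfies $\E f_n(\chi_\alpha)\le1/2+b$, where $\chi_\alpha(z)=e^{\mathrm i\alpha z}$.
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:layer}]
Let $Z$ be a centered Gaussian r.v.\ of variance $n^{-2}$.
By Example~\ref{ex:gauss} and the central limit theorem for $k(s)$, the average of its parameters $f_s$ at the character $e^{\mathrm it}$ tends to $1/2$.
Fix $n$ so large that this average is at most $1/2+b/3$ and $2^n\Prob\{|Z|>b/2\}\le b/12$.

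The parameter $f_s$ is the supremum of $\E[2\operatorname{Re}(\bar we^{\mathrm iU_s})-|w|^2]$ over functions $w$ of the past with $|w|\le1$.
It is therefore $4$-Lipschitz in the law of $(U_s)_s$ for the total variation distance.

The transform is a linear bijection $\Phi$ of $\Z^N$.
Apply it to $N$ copies of $K^0=\lfloor Z/\alpha\rfloor$, multiply by $\alpha$, and add to each output an independent uniform r.v.\ on $[0,\alpha)$.
This addition multiplies $f_s$ by a factor that tends to $1$ as $\alpha\to0$.
The density of the resulting vector converges pointwise to that of the image under $\Phi$ of $N$ copies of $Z$.
By Scheff\'e's lemma it converges in $L^1$.
So $K^0$ satisfies $\E f_n(\chi_\alpha)\le1/2+2b/3$ for small $\alpha<b/2$.
Take $K=K^0\one_{\{|Z|\le b/2\}}$.
\end{IEEEproof}

We choose $b_j$ and a corresponding triple $(n_j,\alpha_j,K_j)$ from Lemma~\ref{lem:layer} inductively.
We take $b_1=1/2$ and $n_j\ge j$, and we keep $2\pi,\alpha_1,\alpha_2,\dots$ linearly independent over $\mathbb Q$.
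Write $f^{(j)}_s$ for the parameter of the source $K_j$ at $\chi_{\alpha_j}$.

Suppose that $j$ triples have been chosen.
Theorem~\ref{th:asymptotic}(a) on $\Z$ gives $f_n^{(i)}\to1$ a.s.\ for each $i$, so there is $n_j'\ge j$ with
\[
\E\prod_{i\le j}f^{(i)}_{n_j'}\ge1-1/j .
\]
Let $\gamma_j>0$ be the least distance from $2\pi\Z$ of a sum $\sum_{i\le j}\alpha_iz_i$, over nonzero integer vectors with $|\alpha_iz_i|\le jb_i$.
Put
\[
b_{j+1}=\min\big\{b_j/2,\ \gamma_j/(3j),\ 2^{-n_j'}/j\big\}.
\]
With independent $K_j$, the source is $X=\psi(\sum_j\alpha_jK_j)$.

Let $(z_i)$ be a nonzero integer sequence with $|\alpha_iz_i|\le mb_i$ for some $m$.
For large $j\ge m$, the tail $\sum_{i>j}\alpha_iz_i$ has modulus at most $2jb_{j+1}<\gamma_j$.
Hence $\sum_i\alpha_iz_i\notin2\pi\Z$.
It follows that $U_s$ determines the $s$-th output of every layer $K_j$.
So $\F_s$ is generated by the pasts of the independent layers, and
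\[
f_s(\chi)=\prod_jf_s^{(j)}.
\]
At depth $n_j$, this gives $\E f_{n_j}(\chi)\le1/2+b_j$.
At depth $n_j'$, the layers beyond $j$ contribute a phase of modulus at most $2^{n_j'}\cdot2b_{j+1}\le2/j$.
Thus $\E f_{n_j'}(\chi)\ge(1-1/j)\cos^2(2/j)$ for $j\ge2$.
Letting $j\to\infty$ completes the proof.
\hfill\IEEEQED

\section{Proof of Theorem~\ref{th:relapse}}
\label{app:relapse}

In Example~\ref{ex:gauss}, the variance is multiplied by $2^{2k(s)-n}$.
We use a non-abelian group to release, after $k$ minus signs, an observation whose noise variance is $2^{n_\ell-2k}$.
The two factors combine to $2^{n_\ell-n}$, which depends only on the depth.

\subsection{The Group and the Source}

Embed $\R$ in $A=(\R/2\pi\Z)^2$ by $t\mapsto(t,\sqrt2\,t)$.
This continuous homomorphism is injective, so we identify a real r.v.\ with its image.
Put $n_1=2$ and $n_{\ell+1}=2^{n_\ell}$.
For $\ell\ge1$ and $k\ge0$, take independent centered Gaussian r.v.'s $V_\ell$ of variance $n_\ell^{-2}$ and $N_{\ell,k}$ of variance $2^{n_\ell-2k}$.
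Let $V=\sum_\ell V_\ell$.

To each $t=V_\ell+N_{\ell,k}$ we attach a \emph{lock} of size $q=2^k$.
In $\Z/8q\Z$, let
\[
I=[0,4q),\qquad J(R)=[-R,R)\cup[4q-R,4q+R)\quad(0\le R\le q).
\]
The lock is the random element $z=t\one_I+\xi$ of $A^{\Z/8q\Z}$.
Here $\xi$ is \emph{uniform on $J(q)$}, meaning that its coordinates in $J(q)$ are independent and Haar distributed and its other coordinates are zero.
The noises $\xi$ of the different locks are independent of each other and of the Gaussians.

The family $Z$ consisting of $V$, the $V_\ell$, the $N_{\ell,k}$, and all the locks takes values in a countable power $E$ of $A$.
Let $\theta$ be the automorphism of $E$ that fixes the Gaussian coordinates and acts on each lock by $(\theta z)(j)=z(j+1)$.
The cycle lengths are powers of two, so the action extends continuously to the $2$-adic integers $\Z_2$.
Let $G=E\rtimes\Z_2$, with product $(z,m)(z',m')=(z+\theta^mz',m+m')$, and let $X=(Z,1)$.

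Then $U_s=(Z_s,2^{k(s)})$.
With primes for the two independent halves,
\begin{equation}
Z_{s-}=Z_s'+\theta^mZ_s'',\qquad Z_{s+}=Z_s'',\qquad m=2^{k(s)}.
\label{eq:twisted}
\end{equation}
The Gaussian coordinates undergo the ordinary transform.
The $\sigma$-algebra $\F_s$ is generated by their pasts and by the pasts of the locks.

\subsection{Open and Closed Locks}

For a word $s$ of length $n$, let $\Sigma(s)=\sum_{i=0}^{n-1}2^{k(s_1\cdots s_i)}$ be the sum of the shifts used in \eqref{eq:twisted}.

\begin{lemma}
\label{lem:lock}
Consider a lock of size $q$ attached to $t$.
\begin{itemize}
\item[(i)] If $2^{k(s)}=q$ and $s$ ends with three plus signs, then $t_s$ is $\F_s$-measurable.
\item[(ii)] If $\Sigma(s)\le q$, then the past of the lock is a function of the past of $t$ and of a r.v.\ $\mathcal N_s$ that is independent of the Gaussians. This r.v.\ is a function of the Gaussians and of the noises of this lock.
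\end{itemize}
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:lock}]
(i) For a word $u$, let $P_u$ be the set of $j$ for which $z_u(j)-t_u$ is $\F_u$-measurable, and let $Q_u$ be the set of $j$ for which $z_u(j)$ is.
Initially these contain $[q,3q)$ and $[5q,7q)$, respectively.
By \eqref{eq:twisted}, with $m=2^{k(u)}$,
\[
P_{u-}\supset P_u\cap(P_u-m),\qquad P_{u+}\supset P_u\cup(P_u+m),
\]
and the same holds for $Q$.
The shifts at the minus signs of $s$ add up to $q-1$.
So before the last three signs, $P$ contains $[q,2q]$ and $Q$ contains $[5q,6q]$.
Three plus steps with $m=q$ put $9q\equiv q$ into $Q_s$.
Thus $z_s(q)$ and $z_s(q)-t_s$ are both known.

(ii) We prove the assertion for each prefix $u$ of $s$, together with a representation
\begin{equation}
z_u=t_u\one_I+\xi_u+(\text{a function of }\mathcal N_u),
\label{eq:form}
\end{equation}
in which $\xi_u$ is uniform on $J(R)$ with $R=q-\Sigma(u)$, and $\xi_u$, $\mathcal N_u$ and the Gaussians are independent.
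This holds for the empty word.
For a proper prefix $u$, we have $m=2^{k(u)}\le R$.

Apply $\theta^{\pm m}$ to \eqref{eq:form}.
The difference $\theta^{\pm m}\one_I-\one_I$ is supported where $\theta^{\pm m}\xi_u$ is uniform.
By the translation invariance of Haar measure, we may absorb $t_u$ times this difference into the noise without changing its law or its independence.
The shifted copy of $J(R)$ contains $J(R-m)$.
After moving the noise coordinates outside $J(R-m)$ into $\mathcal N$, the shifted lock again has the form \eqref{eq:form}, with $R-m$ in place of $R$.
The same move reduces $R$ to $R-m$ for an unshifted lock.

For a minus step, do this to $z_u'$ and $\theta^mz_u''$.
Their sum has the required form.
For a plus step, do it to $\theta^{-m}z_u'$ and $z_u''$, and call the remaining noises $\xi'$ and $\xi''$.
The new observation $z_{u-}$ is a function of $t_{u-}$, $\mathcal N$, and $\xi'+\xi''$.
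Append $\xi'+\xi''$ to $\mathcal N$.
It is independent of $\xi''$, so $z_{u+}=z_u''$ retains the form \eqref{eq:form}.
\end{IEEEproof}

\subsection{Unpolarized Indices}

Let $\chi$ be the character of $G$ that reads the first circle of the coordinate $V$, so that $\chi(U_s)=e^{\mathrm iV_s}$.
Let $n=n_\ell$.
Consider the words $s$ of length $n$ that end with three plus signs and satisfy, with $k=k(s)$,
\[
2^{2k-n}\ge n^2,\qquad\Sigma(s)\le2^{k+7}.
\]
The ending and the first inequality hold together with probability tending to $1/16$.
Also $\E[\Sigma(s)2^{-k(s)}]=\sum_{i=1}^n(3/4)^i\le3$, so the second inequality fails with probability at most $3/128$.
For large $\ell$, these words therefore form a fraction at least $1/32$.
Fix one of them.

\subsubsection{Lower bound on $f_s(\chi)$}
For $\ell'\le\ell$, the variable $(V_{\ell'}+N_{\ell',k})_s$ is known by Lemma~\ref{lem:lock}(i).
The past of $N_{\ell',k}$ is also known.
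By Example~\ref{ex:gauss}, we can estimate $(V_{\ell'})_s$ with a Gaussian error of variance $2^{2k-n}2^{n_{\ell'}-2k}=2^{n_{\ell'}-n}$.
For $\ell'>\ell$, the estimate $0$ has error variance at most $2^n/n_{\ell'}^2\le1/n_{\ell'}$.
These errors are independent and their variances sum to at most $3$.
By the Cauchy--Schwarz inequality, $f_s(\chi)\ge e^{-3}$.

\subsubsection{Upper bound on $f_s(\chi)$}
Enlarge $\F_s$ by revealing, at all input positions, the following variables:
\begin{itemize}
\item everything that belongs to an index $\ell'\ne\ell$;
\item for $k'<k+7$, the sum $V_\ell+N_{\ell,k'}$ and the noise of its lock;
\item for $k'\ge k+7$, the variable $N_{\ell,k'}$.
\end{itemize}
For the locks with $k'\ge k+7$, reveal also the r.v.'s $\mathcal N_s$ of Lemma~\ref{lem:lock}(ii).
These are conditionally independent given the Gaussians, and each is independent of the Gaussians, so they are jointly independent of the Gaussians.

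Apart from independent information, we now know exactly the past of $V_\ell$ and the observations $V_\ell+N_{\ell,k'}$ for $k'<k+7$.
This is Example~\ref{ex:gauss} with
\[
\frac1v=n^2+\sum_{k'<k+7}2^{2k'-n}\le(1+4^7)\,2^{2k-n}.
\]
Hence $f_s(\chi)\le\exp(-1/(1+4^7))$.

\subsubsection{Conclusion}
The number $f_s(\chi)=\hat\kappa_s(\chi)$ stays a fixed distance from $\{0,1\}$, while $\hat m_H(\chi)\in\{0,1\}$ for every closed subgroup $H$.
Since $\chi$ is uniformly continuous, there is $\varepsilon>0$, independent of $\ell$ and $s$, such that $\Delta(\boldsymbol W^s,H)\ge\varepsilon$ for all $H$.
Thus $u_{n_\ell}(\varepsilon)\ge1/32$ for all large $\ell$.
\hfill\IEEEQED

\end{document}
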